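\documentclass[onecolumn,romanappendices]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lset}{\mathcal{L}}
\newcommand{\Mset}{\mathcal{M}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Zset}{\mathcal{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Deciding the Existence of Prefix-Free Codes up to One Symbol on Any Fixed Set of Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With more than one channel, the Kraft inequality no longer tells whether a prefix-free code with prescribed codeword lengths exists. An efficient test is known for two channels. We give an almost exact procedure for any fixed number of channels with fixed, possibly different, alphabet sizes. Fix $\eps>0$. Given a length and a probability for each codeword, the procedure either reports correctly that no prefix-free code has these lengths, or constructs a prefix-free code in which codewords of total probability at least $1-\eps$ have exactly the prescribed lengths and every other codeword has a single extra symbol. It uses a number of arithmetic operations linear in the size of the code, with a very large constant. When the Kraft sum is below a constant depending on the alphabets, the procedure is exact, and every obstruction involves boundedly many codewords. We also determine the order of the gap left by the Kraft inequality alone: on $n$ binary channels, it becomes sufficient after a common padding of $n$ bits, and $\Omega(n)$ bits are necessary.
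\end{abstract}

\section{Introduction}

A \emph{prefix-free code}, or \emph{prefix code}, lets a receiver recognize each codeword without looking at later ones. On a single channel, the possible codeword lengths are described completely by the Kraft inequality \cite{kraft,mcmillan}. Yao and Yeung \cite{yao10} introduced codes whose codewords are spread over $n$ channels, so that each length is a vector with $n$ entries. The Kraft inequality is still necessary for such codes, but it is not sufficient.

Yin, Ng, Shing, Lai and Wang \cite{yin19} asked for an efficient procedure which decides whether a multichannel prefix code with given lengths exists, the alphabet sizes being arbitrary. They expressed the question as a packing problem for aligned blocks and solved it for two channels by a greedy algorithm; see also \cite{yin21construction}. Two channels are special, since every two-channel prefix code has a decoding tree \cite{yin21huffman}. With three channels, the blocks can interlock so that no cut separates them \cite{yao10,yin22}. When $n$ is part of the input, the problem is NP-complete even for binary channels and lengths in $\{0,1\}^n$, by a result of Chandran, Rajendraprasad and Tesa\v{r} \cite{chandran}. For a fixed $n\ge3$ we know of no published efficient procedure, exact or approximate. Approximation algorithms for ordinary box packing \cite{bansal,kar} do not supply one, because they ignore alignment, and their device of slightly enlarging the container has no meaning for codes.

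In this paper, we answer the question up to one symbol, for every fixed tuple of alphabet sizes $(q_1,\ldots,q_n)$. For fixed $\eps>0$ and arbitrary probabilities on the codewords, our procedure either proves that no code exists, or builds a code which has the prescribed lengths except that codewords of total probability at most $\eps$ receive one more symbol each (Theorem~\ref{thm:main}). If no exact code exists, either outcome may occur. The number of arithmetic operations is linear in the size of the code. The implied constant is computable but enormous, so the result is one of complexity rather than of practice.

Two statements about exact lengths follow, again for fixed alphabets. If the Kraft sum is small enough, existence can be decided exactly, and it suffices to test subsets of bounded size (Theorem~\ref{thm:helly}). For any Kraft sum, we can either prove that no code exists or realize all the lengths exactly by two prefix codes (Theorem~\ref{thm:two}). Volume alone is far from giving this. For $n\ge2$, lengths satisfying the Kraft inequality need $2^{\Theta(\log n+\sum_i1/q_i)}$ prefix codes in the worst case (Theorem~\ref{thm:gap}).

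Our proof never looks for a decoding tree. It truncates an unknown code at a bounded depth by a random rule, which nearly preserves the volume of each class of lengths. It then uses Dickson's lemma \cite{dickson} to find a depth at which all the lost codewords can be put back. Some ingredients are familiar. Setting aside a range of sizes of small weight is the usual shifting argument of geometric packing \cite{bansal,kar}. Searching exhaustively near the root of a code appears in \cite{golin} for unequal letter costs. Our variance estimate is of the kind used for sampling dense graphs \cite{ggr}, and Lemma~\ref{lem:fill} is an aligned relative of volume-based packing theorems such as \cite{meir}.

\section{Multichannel Prefix-Free Codes and Block Packing}

We recall the model of \cite{yao10,yin19}. Write $\NN=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. Channel $i\in[n]$ has the alphabet $\Zset_i=\{0,\ldots,q_i-1\}$, where $q_i\ge2$. Put $\bq=(q_1,\ldots,q_n)$ and $Q=\prod_iq_i$. Vectors are compared entrywise, and $e_i$ is the $i$-th unit vector. For $z\in\NN^n$ and $D\in\NN$, let
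\[
\|z\|=\max_iz_i,\qquad z\wedge D=(\min\{z_i,D\})_{i\in[n]},\qquad v(z)=\prod_{i=1}^nq_i^{-z_i}.
\]
Note that $Q^{-\|z\|}\le v(z)\le2^{-\|z\|}$.

\begin{definition}[Multichannel Prefix Codes]
A \emph{word} is a tuple $c=(c_1,\ldots,c_n)\in\prod_i\Zset_i^*$. Its \emph{length} is the vector of the lengths of its components. Two words are \emph{prefix-free} if, in some channel, there is a position at which both have a symbol and the two symbols differ. A \emph{prefix code} is a set of pairwise prefix-free words.
\end{definition}

The \emph{container} is the set of $n$-tuples of infinite strings, with the uniform product measure as volume. The \emph{block} of a word $c$ consists of the tuples which extend $c$. If $c$ has length $p$, we say that its block has \emph{type} $p$; its volume is $v(p)$. Two words are prefix-free exactly when their blocks are disjoint \cite[Thm.~3]{yin19}. If $p'\ge p$, every block of type $p$ is a disjoint union of blocks of type $p'$.

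\begin{definition}[Instances]
An \emph{instance} $\Lset$ is a finite list of vectors in $\NN^n$, called \emph{items}. Repeated vectors count as different items. The instance is \emph{feasible} if some prefix code has one codeword of length $z$ for each item $z$. Its \emph{Kraft sum} and its \emph{size} are
\[
K(\Lset)=\sum_{z\in\Lset}v(z),\qquad S(\Lset)=\sum_{z\in\Lset}(1+z_1+\cdots+z_n).
\]
Let $\chi(\Lset)$ be the least number of feasible instances into which $\Lset$ can be partitioned.
\end{definition}

To \emph{pack} items into a region is to give them pairwise disjoint blocks of their types inside it. Thus $\chi(\Lset)$ is the number of containers needed to pack $\Lset$. Comparing volumes shows that a feasible instance satisfies the Kraft inequality $K(\Lset)\le1$.

The number $\chi$ also measures the padding which an instance needs. For $s\in\NN^n$, let $\Lset+s$ be obtained by adding $s$ to every item.

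\begin{lemma}\label{lem:pad}
$\Lset+s$ is feasible if and only if $\chi(\Lset)\le\prod_iq_i^{s_i}$.
\end{lemma}

\begin{IEEEproof}
There are $\prod_iq_i^{s_i}$ blocks of type $s$, and every block of type $z+s$ lies in one of them. Deleting the common prefix identifies each of them with the container, and turns type $z+s$ into type $z$.
\end{IEEEproof}

\section{The Gap of the Kraft Inequality}

We first examine what can be concluded from volume alone. The following lemma is also the packing routine of our algorithm. Let
\[
\Phi=\sum_{i=1}^n\prod_{j>i}\frac{q_j}{q_j-1}\le2^n-1.
\]

\begin{lemma}\label{lem:fill}
Every instance satisfies $\chi(\Lset)<K(\Lset)+\Phi$. Consequently, if $z\ge p$ for all $z\in\Lset$, then $\Lset$ can be packed into any family of disjoint blocks of type $p$ whose total volume is at least
\[
K(\Lset)+(2^n-1)v(p).
\]
For fixed $\bq$, the packing is found in $O(S(\Lset))$ operations.
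\end{lemma}

\begin{IEEEproof}
For $z\ne0$, let $i(z)$ be the least $i$ with $z_i>0$, and call $z-e_{i(z)}$ the parent of $z$. The vectors occurring in $\Lset$ and their ancestors form a finite tree $T$ with root $0$. Let $\mu(z)$ be the multiplicity of $z$ in $\Lset$. Starting from the leaves, define
\[
x(z)=\mu(z)+\sum_{z'\text{ child of }z}\left\lceil x(z')/q_{i(z')}\right\rceil .
\]
A block of type $z$ splits into $q_{i(z')}$ blocks of the type of a child $z'$. By induction, $x(z)$ blocks of type $z$ therefore hold all the items in the subtree of $z$. In particular, $\chi(\Lset)\le x(0)$.

For a child $z'$ of $z$ we have $v(z)\lceil x(z')/q_{i(z')}\rceil\le v(z')(x(z')+q_{i(z')}-1)$. Summing over the tree gives
\[
x(0)\le K(\Lset)+\sum_{z\in T\setminus\{0\}}(q_{i(z)}-1)v(z).
\]
The sum of $v(z)$ over all $z\in\NN^n$ with $i(z)=i$ equals $\frac1{q_i-1}\prod_{j>i}\frac{q_j}{q_j-1}$. Since $T$ is finite, $x(0)<K(\Lset)+\Phi$.

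For the second statement, apply the first to the vectors $z-p$, whose Kraft sum is $K(\Lset)/v(p)$. Finally, $x(z)$ is at most the number of items in the subtree of $z$, so $\sum_{z\in T}x(z)\le S(\Lset)$. Each block is stored as one symbol and a pointer to its parent block, which gives the running time.
\end{IEEEproof}

For $n=1$ we have $\Phi=1$, and the lemma contains Kraft's theorem. In general, define the \emph{gap}
\[
G(\bq)=\max\{\chi(\Lset):K(\Lset)\le1\}.
\]
By Lemma~\ref{lem:pad}, a padding $s$ makes the Kraft inequality sufficient exactly when $\prod_iq_i^{s_i}\ge G(\bq)$.

\begin{theorem}[Gap of the Kraft Inequality]\label{thm:gap}
Let $\sigma=\sum_i1/q_i$.
\begin{enumerate}
\item $G(\bq)\le2^n-1$. In particular, if $K(\Lset)\le1$, then $\Lset+(1,\ldots,1)$ is feasible.
\item If all alphabets have size $q$, then $G(\bq)\ge1.1^{\lfloor n/(100q)\rfloor}$.
\item For $n\ge2$, we have $\log G(\bq)=\Theta(\log n+\sigma)$, with absolute implied constants.
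\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:fill} gives $G(\bq)<1+\Phi$. This proves the first statement. It also proves the upper bound in the third, because $q/(q-1)\le e^{2/q}$ implies $\Phi\le ne^{2\sigma}$. The lower bounds are proved in Appendix~\ref{app:gap}.
\end{IEEEproof}

So on $n$ binary channels the Kraft inequality can be wrong by $\Omega(n)$ bits of padding. The procedure of the next section uses the shapes of the items as well as their volumes, and is wrong by at most one symbol.

\section{Decision Procedure for Any Fixed Number of Channels}

Throughout this section, $\bq$ and a rational $\eps\in(0,1]$ are fixed, and $g=\lceil2/\eps\rceil$.

\subsection{Problem Formulation}

The input is an instance $\Lset$ with a nonnegative rational \emph{weight} $w(z)$ for each item, the total weight being at most $1$. The weights need not be related to the lengths.

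\begin{definition}[$\eps$-Solutions]
An \emph{$\eps$-solution} is a prefix code with one codeword for each item, such that the codeword of $z$ has length either $z$ or $z+e_i$ for some $i$, and the items of the second kind have total weight at most $\eps$. These items are said to be \emph{lengthened}.
\end{definition}

Our task is to return an $\eps$-solution or the symbol $\bot$, where $\bot$ is allowed only if $\Lset$ is infeasible. We do so by replacing $\Lset$ with an instance whose lengths are bounded.

\begin{definition}[Classes]
The \emph{main channel} of an item $z$ is the least $i$ with $z_i=\|z\|$. Let $D$ be a positive integer, called the \emph{depth}. At depth $D$, an item is \emph{short} if $\|z\|<D$ and \emph{long} otherwise. A \emph{class} consists of all items with a given main channel and a given value $p$ of $z\wedge D$; we call $p$ the \emph{type} of the class. A class $A$ is \emph{light} if $K(A)<2^{-D/4}$, and \emph{heavy} if $K(A)\ge2^{-D/5}$.
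\end{definition}

There are at most $N(D)=n(D+1)^n$ classes at depth $D$. A class may be neither light nor heavy. Its items are all short or all long, and we call the class short or long accordingly. The items of a short class all equal its type. A long class of type $p$ and main channel $i$ has $p_i=D$, so $v(p)\le2^{-D}$.

\begin{definition}[Reduced Instances]\label{def:reduced}
Let $U$ be a set of at most $D$ items which are long at depth $D$. The \emph{reduced instance} $\Mset(D,U)$ consists of
\begin{itemize}
\item all short items;
\item the vector $u\wedge(D+D^2)$ for each $u\in U$; and
\item $\lceil(K(A)-2^{-D/3})/v(p)\rceil$ copies of $p$ for each long class $A$ which is not light, where $p$ is the type of $A$.
\end{itemize}
\end{definition}

The light long classes receive no blocks of their own. The depth must be chosen so that their items can be placed elsewhere. For this we use a finite form of Dickson's lemma.

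\begin{lemma}\label{lem:dickson}
For every sequence $s_1,s_2,\ldots$ of positive integers there is an integer $H$ with the following property. Whenever $y^1,\ldots,y^H\in\NN^n$ and the indices are colored with $n$ colors, there are three indices of the same color such that
\[
y^k\ge y^j\wedge s_k\qquad\text{for any two of them with } j<k.
\]
If the sequence is computable, such an $H$ can be computed.
\end{lemma}

\begin{IEEEproof}
Suppose that there is a counterexample for every $H$. Let $\overline\NN=\NN\cup\{\infty\}$. By a diagonal argument, there is a subsequence of counterexamples along which, for each $k$, the color of $k$ is eventually constant and $y^k$ converges to some $\bar y^k\in\overline\NN^n$. Keep infinitely many indices with the same limiting color. Since $\overline\NN$ is well ordered, every infinite sequence in it has an infinite nondecreasing subsequence. Applying this to each coordinate in turn gives three of the kept indices along which $\bar y^k$ is nondecreasing.

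The relation $y^k\ge y^j\wedge s_k$ is equivalent to $y^k\wedge s_k\ge y^j\wedge s_k$. For fixed $j$ and $k$, these truncated vectors eventually equal those of the limits. Hence all sufficiently late counterexamples contain a triple of the required kind, which is a contradiction.

Whether a given $H$ has the property depends only on vectors with entries at most $\max\{s_1,\ldots,s_H\}$. It can therefore be tested by a finite search.
\end{IEEEproof}

\subsection{The Algorithm}

We first fix constants, which depend only on $\bq$ and $\eps$. Choose a positive integer $D_1$ such that every integer $D\ge D_1$ satisfies
\begin{align}
nD2^{-D}+\sqrt{nN(D)2^{-D}}&\le2^{-D/3},\label{eq:c1}\\
2g\bigl(2^{-D/3}+2^{n-D}\bigr)&\le2^{-D/4},\label{eq:c2}\\
2g\bigl(N(D)2^{-D/4}+2^{-D/3}+2^{n-D}\bigr)&\le2^{-D/5},\label{eq:c3}\\
\sum_{D'\ge D}N(D')2^{-D'/5}&\le2^{-D/6}.\label{eq:c4}
\end{align}
This is possible because $N$ is a polynomial. For $k\ge1$, put
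\[
E_k=D_k+D_k^2+n,\qquad D_{k+1}=6QE_k .
\]
Let $a_1=1$. For $r\in[g]$, let $a_{r+1}=a_r+H_r$, where $H_r$ is given by Lemma~\ref{lem:dickson} for the sequence $E_{a_r},E_{a_r+1},\ldots$.

The algorithm increases the depth until every long item has a \emph{host}, that is, an item of suitable shape which can provide room for it. A host can do so in two ways. If its class is heavy, lengthening some members of the class frees enough volume. If both items belong to a set of extremely small Kraft sum, the truncated block of the host is already large enough.

\begin{algo}\label{alg:main}
On input $(\Lset,w)$, proceed as follows.
\begin{enumerate}
\item Take the first $r\in[g]$ for which the items with $D_{a_r}\le\|z\|<D_{a_{r+1}}$ have total weight at most $1/g$. Put $a=a_r$ and $b=a_{r+1}$.

\item For $a\le k<b$, let $\Rset_k$ be the set of items whose class at depth $D_{k'}$ is not heavy for at least one $k'$ with $k<k'\le b$.

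\item Run the following rounds for $k=a,a+1,\ldots,b-1$. At the start of round $k$, items $y^a,\ldots,y^{k-1}$ have been chosen. One of these items $y$ is a \emph{host} of an item $z$ in this round if $y$ and $z$ have the same main channel, $z\ge y\wedge E_k$, and at least one of the following holds:
\begin{itemize}
\item[] (H1) the class of $y$ at depth $D_k$ is heavy;
\item[] (H2) both $y$ and $z$ belong to $\Rset_k$.
\end{itemize}
If every item which is long at depth $D_k$ has a host, go to Step~4. Otherwise let $y^k$ be such a long item without a host.

\item For the last round $k$, put $D=D_k$ and $U=\{y^a,\ldots,y^{k-1}\}\cap\Rset_k$. Search exhaustively for a packing of $\Mset(D,U)$ into the container. If there is none, return $\bot$.

\item Convert the packing into a code for $\Lset$ as in Lemma~\ref{lem:expand} below, and return this code.
\end{enumerate}
\end{algo}

The index $r$ in Step~1 exists because the $g$ ranges are disjoint.

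\begin{theorem}\label{thm:main}
Fix $\bq$ and $\eps$. Algorithm~\ref{alg:main} returns either $\bot$ or an $\eps$-solution, and it returns $\bot$ only if $\Lset$ is infeasible. It uses $O(S(\Lset))$ arithmetic operations, where the implied constant is a computable function of $\bq$ and $\eps$. In particular, its running time is polynomial in $S(\Lset)$ and the bit length of the weights.
\end{theorem}

The next two subsections contain the proof.

\subsection{Properties of the Reduced Instance}

We first check that Step~4 is reached and that its reduced instance is defined.

\begin{lemma}\label{lem:stop}
In some round $k<b$, every long item has a host. For this round, $K(\Rset_k)\le Q^{-E_k}$, $|U|\le D_k$, and $\|u\|\ge E_k$ for all $u\in U$.
\end{lemma}

\begin{IEEEproof}
Suppose that all rounds fail. Then $y^a,\ldots,y^{b-1}$ are all defined. Color them by their main channels. Lemma~\ref{lem:dickson} gives $j<k<k'$ of the same color with
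\[
y^k\ge y^j\wedge E_k,\qquad y^{k'}\ge y^j\wedge E_{k'},\qquad y^{k'}\ge y^k\wedge E_{k'}.
\]
The item $y^{k'}$ has no host in round $k'$. By (H1), neither $y^j$ nor $y^k$ lies in a heavy class at depth $D_{k'}$. So both belong to $\Rset_k$. By (H2), $y^j$ is then a host of $y^k$ in round $k$, contrary to the choice of $y^k$.

At depth $D'$, the classes which are not heavy have total Kraft sum at most $N(D')2^{-D'/5}$. By \eqref{eq:c4},
\[
K(\Rset_k)\le2^{-D_{k+1}/6}=2^{-QE_k}\le Q^{-E_k}.
\]
Each $u\in U$ thus satisfies $Q^{-\|u\|}\le v(u)\le Q^{-E_k}$, so $\|u\|\ge E_k$. Finally, $|U|<k\le D_k$.
\end{IEEEproof}

The next lemma justifies the answer $\bot$. It applies to every prefix code, however its blocks interlock.

\begin{lemma}\label{lem:reduce}
Let $D\ge D_1$, and let $U$ be a set of at most $D$ items which are long at depth $D$. If $\Lset$ is feasible, then so is $\Mset(D,U)$.
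\end{lemma}

\begin{IEEEproof}
Fix a prefix code for $\Lset$. Call a string in $\Zset_i^D$ \emph{reserved} in channel $i$ if it is a prefix of the $i$-th component of the codeword of some $u\in U$. Call a codeword \emph{ordinary} if none of its components has a reserved prefix. The codewords of short items are ordinary, and those of $U$ are not. There are at most $nD$ reserved strings. The codewords which begin with a given one lie in a set of volume at most $2^{-D}$. Hence the codewords which are not ordinary have total volume at most $nD2^{-D}$.

\emph{The codewords of $U$.} For each pair of these codewords, mark one position in one channel at which they differ. From all of them, delete the unmarked positions beyond the $D$-th. Since the same positions are deleted from every word, the words remain pairwise prefix-free. At most $D^2$ positions are marked, so the word of $u$ now has length at most $u\wedge(D+D^2)$. Extend it arbitrarily to exactly this length.

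In the original code, an ordinary codeword and a codeword of $U$ differ in some channel. They must differ within the first $D$ positions of that channel, as otherwise the ordinary one would have a reserved prefix. These positions are not changed at any point of the proof, so such pairs stay prefix-free.

\emph{The ordinary codewords.} For each channel $i$ and each $x\in\Zset_i^D$, choose a uniformly random infinite extension $\xi_i(x)$ of $x$, all choices being independent. An ordinary codeword $c$ \emph{survives} if every component $c_i$ longer than $D$ is a prefix of $\xi_i(x)$, where $x$ consists of the first $D$ symbols of $c_i$. Truncate every component of every survivor after $D$ symbols. The codewords of short items survive and are unchanged.

The truncated survivors are pairwise prefix-free. Indeed, let two survivors differ at some position of channel $i$. If they did not differ within the first $D$ positions of that channel, both components would be longer than $D$ and would begin with the same $x\in\Zset_i^D$. Both would then be prefixes of $\xi_i(x)$, which is impossible.

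It remains to count the survivors. For a class $A$, let $Y_A$ be the union of the original blocks of its ordinary codewords, and let $X_A$ be the total volume of the blocks of its truncated survivors. For $x\in\Omega=\prod_i\Zset_i^D$, write $\xi(x)=(\xi_1(x_1),\ldots,\xi_n(x_n))$. The tuple $\xi(x)$ extends an ordinary codeword $c$ if and only if $c$ survives and $x$ extends the truncation of $c$. Therefore
\[
X_A=\frac1{|\Omega|}\sum_{x\in\Omega}\mathbf 1[\xi(x)\in Y_A].
\]
If $x$ is uniform and independent of $\xi$, then $\xi(x)$ is uniform in the container. So $\EE X_A$ is the volume of $Y_A$, which is at least $K(A)-nD2^{-D}$.

The terms of $x$ and $x'$ are independent unless $x_i=x'_i$ for some $i$. This happens for at most a fraction $n2^{-D}$ of the pairs, so $\operatorname{Var}X_A\le n2^{-D}$. Hence some outcome satisfies $\sum_A(X_A-\EE X_A)^2\le nN(D)2^{-D}$. For this outcome, \eqref{eq:c1} gives
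\[
X_A\ge K(A)-2^{-D/3}\qquad\text{for every class }A.
\]
The truncated survivors of a class of type $p$ all have length $p$, and their number is the integer $X_A/v(p)$. So there are at least as many as Definition~\ref{def:reduced} requires. Discarding the surplus and adding the new words of $U$ gives a prefix code for $\Mset(D,U)$.
\end{IEEEproof}

We now go in the opposite direction.

\begin{lemma}\label{lem:expand}
Let $D$ and $U$ be as in Step~4. A packing of $\Mset(D,U)$ into the container can be converted into an $\eps$-solution in $O(S(\Lset))$ operations. No item of a light class is lengthened.
\end{lemma}

\begin{IEEEproof}
Let $k$ be the last round and put $E=E_k$. All classes are taken at depth $D$. Call the items of the light long classes \emph{guests}. Their total Kraft sum is at most
\[
\Delta=N(D)2^{-D/4}.
\]
Choose a host $y$ for each guest. If (H1) holds, assign the guest to the class of $y$, which is heavy. Otherwise (H2) holds, so $y\in U$, and we assign the guest to $y$ itself.

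By Definition~\ref{def:reduced}, every block of the packing belongs to one member of $U$, one long class which is not light, or one short class. We fill these three kinds of blocks separately.

\emph{Case I: the block of $u\in U$.} This block has type $p=u\wedge(D+D^2)$ and is used only for the guests assigned to $u$. Let $i$ be the main channel of $u$, and put $p'=p+ne_i$. By Lemma~\ref{lem:stop}, $u_i\ge E$, so $p'\le u\wedge E$. Every guest $z$ assigned to $u$ therefore satisfies $z\ge p'$. These guests lie in $\Rset_k$, so their Kraft sum is at most $Q^{-E}\le v(p')$. The block splits into $q_i^n\ge2^n$ blocks of type $p'$. Lemma~\ref{lem:fill} packs the guests into them.

\emph{Case II: the blocks of a long class $A$ which is not light.} Let $p$ be the type of $A$. Its blocks have total volume at least $K(A)-2^{-D/3}$. Distribute the items of $A$ into $g$ groups, always adding the next item to a group of least Kraft sum. Each item has volume at most $2^{-D}$, so every group ends with Kraft sum at least $K(A)/g-2^{-D}$. Take a group of least weight, and lengthen each of its items by one symbol in the main channel. This at least halves the Kraft sum of the group.

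Let $\Delta_A$ be the Kraft sum of the guests assigned to $A$. If $A$ is heavy, then $\Delta_A\le\Delta$ and $K(A)\ge2^{-D/5}$. Otherwise $\Delta_A=0$ and $K(A)\ge2^{-D/4}$. By \eqref{eq:c3} and \eqref{eq:c2} respectively,
\begin{equation}\label{eq:room}
\frac{K(A)}{2g}\ge\Delta_A+2^{-D/3}+2^{n-D}.
\end{equation}
A guest $z$ with host $y\in A$ satisfies $z\ge y\wedge E\ge p$. The items of $A$ are also at least $p$. To pack all of them, Lemma~\ref{lem:fill} asks for blocks of type $p$ of total volume at most
\[
K(A)-\frac12\Bigl(\frac{K(A)}g-2^{-D}\Bigr)+\Delta_A+(2^n-1)2^{-D}.
\]
By \eqref{eq:room}, this is at most $K(A)-2^{-D/3}$, so the blocks of $A$ suffice.

\emph{Case III: the blocks of a short class $A$.} Each item of $A$ has its own block. If no guest is assigned to $A$, the items keep these blocks. Otherwise $A$ is heavy and contains some $y^j$ with $a\le j<k$. Let $p$ be the type of $A$ and $i$ its main channel. Since $y^j$ is long at depth $D_j$ and short at depth $D$,
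\begin{equation}\label{eq:window}
D_a\le\|p\|=p_i<D<D_b .
\end{equation}
Lengthen every item of $A$ by appending the symbol $0$ in channel $i$. This frees blocks of type $p+e_i$ of total volume at least $K(A)/2$. Split them into blocks of type $p'=p+(D-p_i)e_i$, and note that $v(p')\le2^{-D}$.

A guest $z$ assigned to $A$ satisfies $z\ge p$. It is long and has main channel $i$, so $z_i\ge D$, and hence $z\ge p'$. By \eqref{eq:c3}, $K(A)/2\ge\Delta+2^{n-D}$. Lemma~\ref{lem:fill} packs the guests into the freed blocks.

Every item is short, or a guest, or a member of a long class which is not light. So each item has received exactly one block, and these blocks are disjoint. No item is lengthened twice, and no item of a light class is lengthened at all. Case~II lengthens at most a fraction $1/g$ of the weight of each class. By \eqref{eq:window} and Step~1, the items lengthened in Case~III have total weight at most $1/g$. The total is at most $2/g\le\eps$.

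The number of blocks before the applications of Lemma~\ref{lem:fill} is bounded in terms of $\bq$ and $\eps$. Each item takes part in at most one application. This gives the operation count.
\end{IEEEproof}

\subsection{Correctness and Time Complexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stop}, the algorithm reaches Step~4 with a set $U$ of at most $D$ long items. If it returns $\bot$, then $\Lset$ is infeasible by Lemma~\ref{lem:reduce}. Otherwise it returns an $\eps$-solution by Lemma~\ref{lem:expand}.

All indices used are at most $a_{g+1}$, and all depths are at most $D_{a_{g+1}}$. Both numbers can be computed from $\bq$ and $\eps$. The volumes $v(z)$ are computed in $O(S(\Lset))$ operations. Steps~1--3 then make a bounded number of passes over the items, with bounded work per item. In Step~4, we return $\bot$ at once if the Kraft sum of $\Mset(D,U)$ exceeds $1$. Otherwise this instance has at most $Q^{D+D^2}$ items, all with entries at most $D+D^2$, so the search takes bounded time. Step~5 is covered by Lemma~\ref{lem:expand}. All numbers are obtained from sums of volumes, sums of weights and fixed constants, so they have polynomial bit length.
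\end{IEEEproof}

The algorithm is deterministic. Randomness is used only in the proof of Lemma~\ref{lem:reduce}.

\subsection{Codes with Exact Lengths}

When all classes are light, nothing is lengthened. This gives an exact decision procedure and a Helly-type theorem.

\begin{theorem}\label{thm:helly}
For every $\bq$ there are computable constants $\kappa\in(0,1)$ and $h$ such that every instance with $K(\Lset)\le\kappa$ has the following properties.
\begin{enumerate}
\item $\Lset$ is feasible if and only if every sublist of at most $h$ items is feasible.
\item In $O(S(\Lset))$ arithmetic operations, one can decide whether $\Lset$ is feasible and, if it is, construct a prefix code with exactly these lengths.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Run Algorithm~\ref{alg:main} with $\eps=1$ and all weights zero, so that $a=1$ and $b=a_2$. Put $\kappa=Q^{-D_b}$ and $h=b$. If $K(\Lset)\le\kappa$, every item has $\|z\|\ge D_b$, and every class has Kraft sum at most $2^{-D_b}$. At the final depth $D<D_b$, all items are therefore long and all classes are light. By Lemma~\ref{lem:expand}, a returned code has exactly the prescribed lengths. This proves the second statement.

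Here $\Mset(D,U)$ consists only of the vectors $u\wedge(D+D^2)$ with $u\in U$. It is thus also the reduced instance of the sublist $U$. If $U$ is feasible, then $\Mset(D,U)$ is feasible by Lemma~\ref{lem:reduce} applied to $U$, and so $\Lset$ is feasible. As $|U|\le h$, the first statement follows.
\end{IEEEproof}

\begin{example}
The first statement fails if we assume only the Kraft inequality. On two binary channels, consider
\[
(1,0),\ (2,0),\ \ldots,\ (L+1,0),\ (L,1),
\]
whose Kraft sum is $1$. The first $L+1$ items leave only a strip of width $2^{-L-1}$, which is too narrow for the last item. If any one of them is removed, the others can be packed so as to leave an aligned strip of width $2^{-L}$. So minimal infeasible instances can be arbitrarily large.
\end{example}

Combining the two procedures lets us choose in advance the channel which carries the extra symbol, provided that all codewords may receive it.

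\begin{theorem}\label{thm:two}
Fix $\bq$. In $O(S(\Lset))$ arithmetic operations, one can either report correctly that $\Lset$ is infeasible, or partition $\Lset$ into two sublists and construct a prefix code with exactly the prescribed lengths for each. In the second case one obtains a prefix code for $\Lset+e_i$, for any chosen channel $i$.
\end{theorem}

\begin{IEEEproof}
If $K(\Lset)>1$, report infeasibility. Otherwise run Algorithm~\ref{alg:main} with $w(z)=v(z)$ and $\eps=\kappa$, where $\kappa$ is taken from Theorem~\ref{thm:helly}. If it returns $\bot$, we are done. If it returns a code, the items which are not lengthened form the first sublist.

The other items, with their original lengths, have Kraft sum at most $\kappa$. Theorem~\ref{thm:helly} either constructs a code for them, or shows that they, and hence $\Lset$, are infeasible. For the last statement, put $0$ in front of the $i$-th components of one code and $1$ in front of those of the other.
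\end{IEEEproof}

\section{Concluding Remarks}

For fixed alphabets, the existence problem of \cite{yin19} can be solved in polynomial time on any number of channels, at the price of one extra symbol on codewords of arbitrarily small fixed total probability. For small Kraft sums there is no price. We make no claim about the complexity of the exact problem when $n\ge3$ and the Kraft sum is large. Our constants come from Dickson's lemma, and we do not know whether they can be made elementary in $n$.

When $q_1,\ldots,q_n$ are distinct primes, the Chinese remainder theorem identifies words of length $z$ with residue classes modulo $1/v(z)$, and prefix codes with systems of disjoint residue classes \cite{huhn}. Theorem~\ref{thm:helly} then says that moduli composed of these primes, with sum of reciprocals at most $\kappa$, admit pairwise disjoint residue classes whenever every sublist of at most $h$ of them does.

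\appendices

\section{Proof of the Lower Bounds in Theorem~\ref{thm:gap}}\label{app:gap}

We first strengthen the Kraft inequality for lengths in $\{0,1\}^n$. As in the classical argument of Mirsky--Newman and Davenport--Rado on exact covering systems, the point is that a Fourier coefficient belonging to only one block cannot be cancelled by the others.

Identify the items with their supports $I_1,\ldots,I_m\subseteq[n]$. Call $J\subseteq I_j$ \emph{shared} for $j$ if $J=\emptyset$ or $J\subseteq I_{j'}$ for some $j'\ne j$. Put
\[
V_j=\sum_{J\text{ shared for }j}\ \prod_{i\in J}(q_i-1).
\]

\begin{lemma}\label{lem:bessel}
Every instance with items in $\{0,1\}^n$ satisfies $\chi(\Lset)\ge\sum_{j=1}^m1/V_j$.
\end{lemma}

\begin{IEEEproof}
It suffices to show that $\sum_j1/V_j\le1$ over any feasible sublist, the numbers $V_j$ being those of the whole instance. Fix a code for the sublist. Its blocks depend only on the first symbol of each channel. We regard them as subsets of the group $\prod_i\ZZ_{q_i}$, with the uniform probability measure.

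Let $f_j$ be the indicator function of the $j$-th block divided by its volume. The Fourier coefficients of $f_j$ have modulus $1$ at the characters supported within $I_j$, and vanish elsewhere. The coefficient of the trivial character is $1$. Let $\tilde f_j$ be the part of this expansion whose characters have a support shared for $j$. Exactly $\prod_{i\in J}(q_i-1)$ characters have support $J$. Hence $\langle\tilde f_j,\tilde f_j\rangle=V_j$ and $\langle\tilde f_j,1\rangle=1$.

For $j\ne j'$, every character occurring in both $f_j$ and $f_{j'}$ is kept in both. So $\langle\tilde f_j,\tilde f_{j'}\rangle=\langle f_j,f_{j'}\rangle=0$, since the blocks are disjoint. Bessel's inequality for the constant function $1$ now gives $\sum_j1/V_j\le1$.
\end{IEEEproof}

\begin{lemma}\label{lem:random}
Let $P_1,\ldots,P_t$ be disjoint sets of channels, and let $\beta_1,\ldots,\beta_t\ge2$ be integers. Suppose that $|P_r|=100\beta_r$ and that $\beta_r\le q_i<2\beta_r$ for all $i\in P_r$. Then $G(\bq)\ge1.1^t$.
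\end{lemma}

\begin{IEEEproof}
Let $m=\prod_r\beta_r$. Form each of $I_1,\ldots,I_m$ by choosing one channel from each $P_r$, uniformly and independently. Every item has volume at most $1/m$, so the Kraft sum is at most $1$.

For $R\subseteq[t]$, let $J_R=I_j\cap\bigcup_{r\in R}P_r$. By the union bound and the inequality $\min\{1,x\}\le\sqrt x$, the probability that $J_R$ is shared for $j$ is at most
\[
\Bigl(m\prod_{r\in R}\frac1{100\beta_r}\Bigr)^{1/2}=10^{-|R|}\prod_{r\notin R}\beta_r^{1/2}.
\]
This bound also holds for $R=\emptyset$. Since $\prod_{i\in J_R}(q_i-1)\le\prod_{r\in R}2\beta_r$, summing over $R$ gives
\[
\EE V_j\le\prod_{r=1}^t\Bigl(\frac{\beta_r}5+\beta_r^{1/2}\Bigr)\le m\Bigl(\frac15+\frac1{\sqrt2}\Bigr)^t\le\frac m{1.1^t}.
\]
By Jensen's inequality, $\EE\sum_j1/V_j\ge1.1^t$. Apply Lemma~\ref{lem:bessel} to an outcome which attains this bound.
\end{IEEEproof}

If all alphabets have size $q$, take $\beta_r=q$ and $t=\lfloor n/(100q)\rfloor$. This proves the second statement of Theorem~\ref{thm:gap}.

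For the third statement, first consider the items $ne_1,\ldots,ne_n$. Their Kraft sum is at most $n2^{-n}\le1$. No two of them use a common channel, so no two fit in one container. Thus $G(\bq)\ge n$.

Next, for each power of two $\beta$ with $2\le\beta\le n$, let $n_\beta$ be the number of channels with $\beta\le q_i<2\beta$. These channels supply $\lfloor n_\beta/(100\beta)\rfloor$ of the sets $P_r$. The channels with $q_i>n$ contribute less than $1$ to $\sigma$. So Lemma~\ref{lem:random} applies with
\[
t\ge\sum_\beta\Bigl(\frac{n_\beta}{100\beta}-1\Bigr)\ge\frac{\sigma-1}{100}-\log_2n .
\]
We have $t\le\log_{1.1}G(\bq)$, and $1\le\log_2n\le\log_2G(\bq)$ for $n\ge2$. It follows that $\log n+\sigma=O(\log G(\bq))$, which completes the proof of Theorem~\ref{thm:gap}.

\end{document}
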